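# Causal Inference on Networks under Unknown Unit-Specific Exposure Mappings: The Exact Price of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Network studies summarize the treatments around each unit by an *exposure mapping*, and a wrong mapping biases the estimated effects. The usual responses are to report bounds or to change the estimand. We show that, for threshold exposures, neither is necessary. We let every unit have its own unknown (i) peer weights, (ii) threshold, and (iii) higher-order spillovers. We require overlap, no dominant peer, and correlation at least $\rho$ between the true exposure index and the number of treated neighbors. The direct, spillover, and overall effects defined by the *true* mappings can then be estimated at a polynomial rate, and we determine the minimax exponent. For balanced experiments on $d$-regular networks with $N$ nodes and $\log N\ll d\le N^{o(1)}$, the optimal error is $N^{-\rho^2/(1+\rho^2)+o(1)}$. For polynomial degrees, the worst-case error is $(N/d)^{-\kappa+o(1)}$ with an explicit, strictly larger $\kappa$, which equals $\frac2\pi\arctan\rho$ once $d\ge\sqrt N$. In contrast, bounds on the exposure-propensity ratio do not enter the exponent and do not control the bias of the standard estimand.

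## 1 Introduction

Many interventions reach people through their contacts as well as directly. To separate the two channels, analysts specify an exposure mapping, which states when a unit counts as exposed to the treatments of others (Aronow & Samii, 2017).

**Example:** *A platform offers a new messaging tool to a random half of its users. A user changes her behavior once enough of her contacts have the tool. The analyst calls her exposed if most of her listed friends are treated. In reality, close friends count for more, the tipping point differs between users, and some relevant contacts are not listed.*

Errors of this kind cannot be removed by learning the mapping. Each unit has its own weights and contributes one outcome. Nor can we keep only units whose neighbors are all treated, since no such units occur when the degree is much larger than $\log N$.

Schröder et al. (2026) ask what can still be learned about the true effects under three canonical errors: wrong weights, a wrong threshold, and omitted higher-order neighbors. They propose partial identification based on the ratio of true to working exposure propensities. We answer their question for threshold exposures, allowing all three errors at once and letting them differ across units. The effects remain consistently estimable, and misspecification lowers the exponent of the convergence rate by an amount that we compute. Our contributions are:

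① We construct estimators and confidence intervals that are **valid** uniformly over the unknown mappings and shrink polynomially.

② We prove that their exponent is **sharp** among all procedures, from super-logarithmic through polynomial degrees.

③ On sparse networks, we give an **adaptive** estimator that needs no sensitivity parameter and allows estimated propensities.

## 2 Related work

**Misspecified exposure mappings:** The closest work is Schröder et al. (2026), from which we take the question and the three types of misspecification. Proposition 3.3 shows that their propensity-ratio bounds can exclude the true effect. Leung (2022), Sävje (2024), and Park & Yang (2026) study estimands induced by the working mapping, whereas we keep the estimand defined by the true one. Ugander et al. (2013) and Eckles et al. (2017) use units with a large share of treated neighbors. Thiyageswaran et al. (2024) tune this share using a linear fit, and Belloni et al. (2022) adapt to an unknown radius for direct effects. These works do not give optimal rates under unknown weights.

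**Minimax theory under interference:** Kandiros et al. (2026) and Karwa & Airoldi (2026) bound minimax risks when the neighborhoods or the exposure mapping are correctly specified. The analyst then knows which potential outcome each observation reveals. In our problem, this is unknown.

**Methods we build on:** Using extreme values of an index is the idea of identification at infinity (Heckman, 1990; Andrews & Schafgans, 1998). The duality between linear estimators and two-point lower bounds goes back to Donoho & Liu (1991). Polyanskiy & Wu (2019) combine it with complex analysis, and we follow that strategy. Related power laws arise when extrapolating completely monotone functions (Brown & Grabovsky, 2024). Our new ingredients are a tie-breaking construction that measures what discrete peer weights can hide, and the solution of the resulting extremal problem.

**Research gap:** To our knowledge, neither a uniformly consistent estimator nor an optimal rate was available for high-degree networks with unknown unit-specific weights and thresholds.

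## 3 Setup

**Notation:** We write $\varphi$, $\Phi$, and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function, and tail. Limits are along sequences of networks with $N\to\infty$. The constants $\rho\in(0,1)$, $\varepsilon\in(0,\frac12)$, and $A\ge3$ are fixed.

### 3.1 Network setting

We observe an undirected network $\mathcal G$ on $N$ units. Unit $i$ has neighborhood $\mathcal N_i$ and degree $n_i\ge d$. We condition on covariates, potential outcomes, and true mappings. Given these, the treatments $T_j\in\{0,1\}$ are independent, with propensities $\pi_j\in[\varepsilon,1-\varepsilon]$. The propensities may depend on covariates and are known, except in Corollary 4.5.

### 3.2 Exposure mappings

The *working index* is the standardized number of treated neighbors,
$$S_i=\frac{\sum_{j\in\mathcal N_i}(T_j-\pi_j)}{\big(\sum_{j\in\mathcal N_i}\pi_j(1-\pi_j)\big)^{1/2}}.$$
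The *true exposure* is unobserved and equals
$$Z_i^*=\mathbf 1\{S_i^*>c_i\},\qquad S_i^*=\sum_{j\ne i}w_{ij}(T_j-\pi_j).$$
The weights $w_{ij}$ and thresholds $c_i$ are unknown. We scale them so that $\operatorname{Var}S_i^*=1$.

**Assumption 3.1 (Sensitivity model).** For all units $i$ and $j$:

1. *Alignment:* $\operatorname{Corr}(S_i,S_i^*)\ge\rho$.
2. *Overlap:* $\varepsilon\le P(Z_i^*=1)\le1-\varepsilon$.
3. *No dominant peer:* $|w_{ij}|\le A/\sqrt d$.
4. *Reach:* $j$ lies in at most $\Delta$ of the sets $\mathcal D_k=\{k\}\cup\mathcal N_k\cup\{l:w_{kl}\ne0\}$, $k=1,\dots,N$.

With equal propensities, the three canonical errors satisfy condition 3 for a suitable $A$. Their alignment is as follows.

① **Weighted mean:** The raw weights sum to one and lie within $\sigma/n_i$ of $1/n_i$, where $0<\sigma\le1$. We may take $\rho=(1+\sigma^2)^{-1/2}$.

② **Thresholding:** The threshold does not affect the correlation. Any $c_i$ that preserves overlap is allowed.

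③ **Higher-order spillovers:** The true mapping counts treatments in $\mathcal N_i\cup\mathcal U_i$ for an unknown set $\mathcal U_i$ of non-neighbors. The squared correlation is $n_i/(n_i+|\mathcal U_i|)$.

### 3.3 Causal inference on networks

**Assumption 3.2 (Consistency).** $Y_i=y_i(T_i,Z_i^*)$, where the potential outcomes $y_i(t,z)\in[0,1]$ are otherwise arbitrary.

The average potential outcomes are $\psi(t,z)=N^{-1}\sum_i y_i(t,z)$. Our target $\tau$ is any one of them, or the difference of any two distinct ones. This covers direct, spillover, and overall effects. For nonnegative weights, $\psi(1,1)-\psi(0,0)$ is the effect of treating everyone rather than no one.

### 3.4 Objective: optimal inference under misspecification

An *instance* is a choice of weights, thresholds, and potential outcomes that satisfies both assumptions. We study
$$\mathcal R(\mathcal G)=\inf_{\hat\tau}\ \sup_{\text{instances}}\ \big\{\mathbb E(\hat\tau-\tau)^2\big\}^{1/2},$$
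where $\hat\tau$ may use all treatments and outcomes.

Schröder et al. (2026) instead measure misspecification by bounds $b^-\le P(Z_i^*=z)/P(Z_i=z)\le b^+$, where $Z_i$ is the working exposure. When $b^-=b^+=1$, their interval reduces to the observed conditional mean (their Theorem 4.2 and Remark 4.3). However, two exposures can have the same distribution and still disagree often.

**Proposition 3.3 (The propensity ratio does not control bias).** *In setting ③, let $\pi_j=\frac12$, $n_i$ be odd, and $|\mathcal U_i|$ be even. Let $Z_i$ and $Z_i^*$ be the majorities over $\mathcal N_i$ and $\mathcal N_i\cup\mathcal U_i$, and let $y_i(t,z)=z$. Then the propensity ratio is $1$ and the spillover effect is $1$. Yet the contrast*
$$\mathbb E[Y_i\mid T_i=t,Z_i=1]-\mathbb E[Y_i\mid T_i=t,Z_i=0]$$
*equals $\frac12$ when $(n_i,|\mathcal U_i|)=(1,2)$. It tends to $\frac2\pi\arcsin\rho$ when $n_i\to\infty$ and $n_i/(n_i+|\mathcal U_i|)\to\rho^2$.*

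## 4 Our minimax framework

We first state the optimal rate (Section 4.1), then the estimator (Section 4.2), and then the guarantees that imply the rate (Section 4.3). Proofs are in Supplement A.

### 4.1 Derivation of the optimal exponent

**Intuition:** Let $M$ denote the effective sample size, and put
$$\lambda_0=\frac{\rho^2}{1-\rho^2},\qquad r=\frac{1-\rho^2}{1+\rho^2}=\frac1{2\lambda_0+1}.$$
Among units with $S_i\ge u$, the share that is not truly exposed is at most about $e^{-\lambda_0u^2/2}$. Their mean outcome has standard deviation about $e^{u^2/4}/\sqrt M$. Balancing the two gives error $M^{-\rho^2/(1+\rho^2)}$.

If the indices were exactly Gaussian, the bias would be analytic in $u$, and extrapolation could remove more of it. Discrete weights obstruct this. Ties in the weighted count have probability of order $d^{-1/2}$, and the way they are broken can imitate a causal effect. The exponent therefore depends on the size of $d$ relative to $M$.

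**Definition 4.1.** The pair $(d,M)$ is in *regime* $\gamma\in[0,1]$ if
$$M\to\infty,\qquad d/\log M\to\infty,\qquad \min\{1,\log d/\log M\}\to\gamma.$$
We set
$$\kappa(\rho,0)=\frac{\rho^2}{1+\rho^2},\qquad \kappa(\rho,1)=\frac2\pi\arctan\rho.$$
For $0<\gamma<1$, we set
$$\kappa(\rho,\gamma)=\frac1\pi\left[\gamma\arccos\frac{\tan\theta}{\tan\beta}+(1-\gamma)\arccos\frac{\sin\theta}{\sin\beta}\right],$$
where $0<\theta<\beta<\frac\pi2$ are the unique solutions of
$$\frac{\pi/2-\beta}{\sin\beta}=\frac\gamma{1-\gamma},\qquad \theta+\Big(\frac\pi2-\beta\Big)\frac{\tan\theta}{\tan\beta}=\frac{\pi r}2. \tag{1}$$

Lemma A.3 shows that $\kappa(\rho,0)<\kappa(\rho,\gamma)\le\kappa(\rho,1)<\frac12$ for $\gamma>0$.

**Theorem 4.2 (The price of misspecification).** *Let $\pi_j=\frac12$ for all $j$, and let $d+1\le\Delta\le dN^{o(1)}$.*

*(a) If $d/\log N\to\infty$ and $d=N^{o(1)}$, then every sequence of $d$-regular networks satisfies*
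$$\mathcal R(\mathcal G)=N^{-\rho^2/(1+\rho^2)+o(1)}.$$

*(b) If $d=N^{s+o(1)}$ with $0<s<1$ and $2d$ divides $N$, then*
$$\max_{\mathcal G\ d\text{-regular}}\mathcal R(\mathcal G)=(N/d)^{-\kappa(\rho,\gamma)+o(1)},\qquad \gamma=\min\Big\{1,\frac s{1-s}\Big\}.$$

### 4.2 Tail-weighted estimator

For a weight function $h$, define
$$\hat\psi(t,1)=\frac1N\sum_{i=1}^N\frac{\mathbf 1\{T_i=t\}}{P(T_i=t)}\,\frac{h(S_i)}{\mathbb E\,h(S_i)}\,Y_i. \tag{2}$$
For $\hat\psi(t,0)$, replace $S_i$ by $-S_i$. Effects are estimated by differences. We use two kinds of weights.

• **Trimming weights.** In regime $\gamma=0$, we use the ramp $h_u(x)=\min\{1,(x-u)_+\}$ with $u=\sqrt{2r\log M}$.

• **Extrapolating weights.** For $\gamma>0$, we allow $h$ to change sign. Up to a truncation, $h(u)=u\,f(u^2/2-v_0)/\varphi(u)$ for $u>0$, where $v_0$ is a constant and $f$ is specified by its Laplace transform $H$. For $\gamma=1$, one can take
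$$H(\lambda)=\frac{\cosh\big(\frac{\log M}\pi\arccos(r(2\lambda+1))\big)}{(1+\lambda)^3\cosh\big(\frac{\log M}\pi\arccos r\big)}. \tag{3}$$
Supplement A.3 constructs $H$ for every $\gamma>0$.

### 4.3 Theoretical properties

• ① **Validity.** The upper bound holds for irregular networks and unequal propensities.

**Theorem 4.3 (Upper bound).** *Let $M=N/\Delta$, let $(d,M)$ be in regime $\gamma$, and fix $a>0$. There is a weight function, depending only on $(M,\rho,\gamma,\varepsilon,a)$, such that for large $N$*
$$\sup_{\text{instances}}\big\{\mathbb E(\hat\tau-\tau)^2\big\}^{1/2}\le M^{-\kappa(\rho,\gamma)+a}.$$
*Hence $\hat\tau\pm\alpha^{-1/2}M^{-\kappa(\rho,\gamma)+a}$ covers $\tau$ with probability at least $1-\alpha$ in every instance.*

• ② **Sharpness.** No procedure improves the exponent.

**Theorem 4.4 (Lower bound).** *Let $\pi_j=\frac12$, let $\mathcal G$ be $d$-regular, and let $\Delta\ge d+1$. Suppose the units split into $M$ groups of equal size such that units in a group have the same neighborhood. Let $(d,M)$ be in regime $\gamma$. Then*
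$$\mathcal R(\mathcal G)\ge M^{-\kappa(\rho,\gamma)-o(1)}.$$
*Moreover, any interval with coverage $1-\alpha>\frac12$ in every instance has expected length at least $M^{-\kappa(\rho,\gamma)-o(1)}$ in some instance where the neighborhood-majority mapping is correct for all units.*

Singleton groups are always allowed, so the theorem applies to every regular network. The hard instances use only direct neighbors. For $\rho\ge1/\sqrt2$, they lie in setting ① with $\sigma^2=\rho^{-2}-1$, so the sharp sparse exponent in that setting is $1/(2+\sigma^2)$. Since $\varepsilon$ may be arbitrarily close to $\frac12$, imposing fixed bounds $b^-<1<b^+$ relative to the majority mapping leaves the exponent unchanged.

• ③ **Adaptivity.** By Theorem 4.4, uniformly valid intervals pay for misspecification even when there is none. Point estimates on sparse networks need not. Algorithm 1 applies the selection principle of Lepski (1990).

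> **Algorithm 1.** *Input:* the data, estimated propensities $\hat\pi_j$, and a slack $a>0$.
> 1. For $u=1,\dots,\lceil\sqrt{2\log N}\rceil$, compute (2) with weights $h_u$ and with $\hat\pi$ in place of $\pi$.
> 2. Center an interval $I_u$ of half-width $N^{a-1/2}e^{u^2/4}$ at this estimate.
> 3. Find the smallest $u$ with $\bigcap_{u'\ge u}I_{u'}\ne\emptyset$, and return a point $\tilde\psi(t,z)$ of that intersection.

**Corollary 4.5 (Unknown $\rho$ and propensities).** *Let $d/\log N\to\infty$, $\Delta=N^{o(1)}$, and $\kappa=\kappa(\rho,0)$. Suppose $\max_j|\hat\pi_j-\pi_j|=O_p(N^{-\kappa})$, where $\hat\pi$ may be fitted on the same data. Then $\tilde\psi(t,z)-\psi(t,z)=O_p(N^{-\kappa+2a})$.*

## 5 Numerical values

The table evaluates our formulas. The second column is the share of the spillover effect that the working contrast recovers in Proposition 3.3. The other columns are optimal exponents. With known mappings, inverse probability weighting attains exponent $\frac12$.

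| $\rho^2$ | Share recovered | $\kappa(\rho,0)$ | $\kappa(\rho,\frac12)$ | $\kappa(\rho,1)$ |
|---|---|---|---|---|
| 0.8 | 0.705 | 0.444 | 0.462 | 0.465 |
| 0.5 | 0.500 | 0.333 | 0.386 | 0.392 |
| 0.2 | 0.295 | 0.167 | 0.258 | 0.268 |

For example, suppose half of the relevant contacts are unlisted. The working contrast then misses half of the effect however large the network is. Our estimator has error $N^{-1/3+o(1)}$ on sparse networks.

**Conclusion:** Unknown weights, thresholds, and higher-order neighbors do not force partial identification of threshold effects. Their cost is a lower exponent, determined by the alignment $\rho$ and the degree.

## A Proofs

Constants $C$ and factors $M^{o(1)}$ are uniform over units, instances, and the stated ranges. We often use $r\lambda_0=(1-r)/2=\kappa(\rho,0)$.

### A.1 Auxiliary theory

Besides textbook facts, we use three published results.

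**(K)** *Kolmogorov's lower bound* (Stout, 1974, Theorem 5.2.2). For every $\eta>0$, there are $u_0,\epsilon_0>0$ with the following property. If $S$ has variance one and is a sum of independent centered variables bounded by $\epsilon$, then $P(S\ge u)\ge e^{-(1+\eta)u^2/2}$ whenever $u\ge u_0$ and $\epsilon u\le\epsilon_0$.

**(B)** *Berry–Esseen for convex sets* (Bentkus, 2005). Let $X_j$ be independent centered vectors in dimension at most two, whose sum has nonsingular covariance $\Sigma$. On each convex set, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $C\sum_j\mathbb E|\Sigma^{-1/2}X_j|^3$.

**(OT)** *Extension from a point* (Ohsawa & Takegoshi, 1987). For every bounded subharmonic $p$ on the unit disc, there is a holomorphic $H_0$ with $H_0(0)=1$ and $\int|H_0|^2e^{-p}\le Ce^{-p(0)}$. The integral is with respect to area, and $C$ is universal.

When a unit is fixed, we drop its index. Overlap and Chebyshev's inequality give $|c|\le C_0:=\varepsilon^{-1/2}$. Let $\rho_*=\operatorname{Corr}(S,S^*)\ge\rho$ and $\varsigma=(1-\rho_*^2)^{1/2}$. Let $(\xi,\xi^*)$ be standard bivariate normal with correlation $\rho_*$.

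**Lemma A.1 (Tails).** *Let $(d,M)$ be in regime $\gamma$, and let $0\le u\le3\sqrt{\log M}$.*

*(a) We have $P(S\ge u)=M^{o(1)}e^{-u^2/2}$ and $P(S\ge u,S^*\le c)\le M^{o(1)}e^{-(1+\lambda_0)u^2/2}$.*

*(b) If $\gamma>0$ and $\rho u\ge C_0+1$, then*
$$|P(S\ge u)-P(\xi\ge u)|\le M^{-\gamma/2+o(1)}e^{-u^2/2},$$
$$|P(S\ge u,S^*\le c)-P(\xi\ge u,\xi^*\le c)|\le M^{-\gamma/2+o(1)}e^{-(1+\lambda_0)u^2/2}.$$

*Proof.* (a) The summands of $S$ and $S^*$ are $O(d^{-1/2})$, and $u/\sqrt d\to0$. Bernstein's inequality and (K) give the first claim. The joint event implies
$$S-\rho S^*\ge u-\rho C_0,\qquad\text{where}\quad \operatorname{Var}(S-\rho S^*)\le1-\rho^2=\frac1{1+\lambda_0}. \tag{4}$$
Bernstein's inequality then gives the second claim.

(b) Let $X=\sum_jv_j(T_j-\pi_j)$ have dimension at most two, identity covariance, and $|v_j|\le\epsilon$. Let $E$ be closed and convex, let $x_0$ be its point nearest the origin, and put $D=|x_0|$. We claim that, if $\epsilon(1+D)^3\to0$, then
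$$|P(X\in E)-\mathcal N(0,I)(E)|\le C\epsilon(1+D)^3e^{-D^2/2}. \tag{5}$$
The cumulant generating function $\mathcal K$ of $X$ has third derivatives bounded by $\sum_j|v_j|^3\le C\epsilon$. Hence $\mathcal K(x_0)=D^2/2+O(\epsilon D^3)$. Under the exponential tilt by $x_0$, the summands stay independent, and $X$ has mean $x_0+O(\epsilon D^2)$ and covariance $I+O(\epsilon D)$. Moreover,
$$P(X\in E)=e^{\mathcal K(x_0)-D^2}\,\mathbb E_{x_0}\chi(X),\qquad \chi(x)=e^{-x_0\cdot(x-x_0)}\mathbf 1_E(x).$$
The function $\chi$ takes values in $[0,1]$ and has convex superlevel sets. By (B) and the total variation distance between nearby normal laws, $\mathbb E_{x_0}\chi(X)$ is within $C\epsilon(1+D)^2$ of the mean of $\chi$ under $\mathcal N(x_0,I)$. That mean equals $e^{D^2/2}\mathcal N(0,I)(E)$, which proves (5).

Taking $X=S$ gives the first bound. If $\varsigma\ge1/\log M$, take $X=(S,(S^*-\rho_*S)/\varsigma)$. Then $\epsilon\le Cd^{-1/2}\log M$ and $D\le C(\log M)^{3/2}$, while (4) gives $D^2\ge(1+\lambda_0)(u-\rho C_0)^2$. So (5) gives the second bound.

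If $\varsigma<1/\log M$, the joint event forces $S^*-\rho_*S\le-1$, and this variable has variance $\varsigma^2$. By Hoeffding's inequality and the Gaussian tail bound, both joint probabilities are at most $e^{-(\log M)^2/C}$, which suffices. ∎

**Lemma A.2 (Bias and variance).** *Let $M=N/\Delta$ and $\mathbb Eh(S_i)>0$ for all $i$. The absolute bias and the standard deviation of (2) are at most, respectively,*
$$\max_i\frac{|\mathbb E[h(S_i)\mathbf 1\{S_i^*\le c_i\}]|}{\mathbb Eh(S_i)}\qquad\text{and}\qquad\max_i\frac{\{\mathbb Eh(S_i)^2\}^{1/2}}{\sqrt{\varepsilon M}\ \mathbb Eh(S_i)}.$$

*Proof.* The treatment $T_i$ is independent of $(S_i,S_i^*)$, and
$$y_i(t,Z_i^*)=y_i(t,1)+\{y_i(t,0)-y_i(t,1)\}\mathbf 1\{S_i^*\le c_i\}.$$
This gives the bias bound.

Let $F_i$ be the $i$th summand of (2). Expand it in the orthonormal basis of products of standardized treatments, with coefficients $\hat F_i(J)$ indexed by sets $J$ of units. A coefficient vanishes unless $J\subseteq\mathcal D_i$. For $J\ne\emptyset$, this holds for at most $\Delta$ units $i$. By Cauchy–Schwarz,
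$$\operatorname{Var}\sum_iF_i=\sum_{J\ne\emptyset}\Big(\sum_i\hat F_i(J)\Big)^2\le\Delta\sum_i\mathbb EF_i^2.$$
Finally, $\mathbb EF_i^2\le\varepsilon^{-1}\mathbb Eh(S_i)^2/\{\mathbb Eh(S_i)\}^2$. ∎

One extremal function drives both the upper and the lower bound.

**Lemma A.3 (Extremal function).** *For each $\gamma\in[0,1]$, there is a uniformly continuous $U:\{\Re\zeta\ge0\}\to[0,1]$ with $U(\bar\zeta)=U(\zeta)$ such that:*

1. *$U=1$ on the imaginary axis, $U=0$ on $[1,\infty)$, and $U\le\gamma$ on the line $\Re\zeta=1$.*
2. *In the open half-plane, $U$ is subharmonic, and it is harmonic outside $[1,\infty)\cup\{\Re\zeta=1,\ U=\gamma\}$.*
3. *$U$ is decreasing on $[0,1]$, and $U(r)=2\kappa(\rho,\gamma)$.*
4. *$1-\Re\zeta\le U(\zeta)\le\frac2\pi\Re\arccos\zeta$. If $\gamma>0$, then $U(r)>1-r$.*

*Proof.* Property 4 follows from properties 1 and 2 by the maximum principle for bounded functions. We apply it in the strip $0<\Re\zeta<1$ for the lower bounds, and in the half-plane slit along $[1,\infty)$ for the upper bound. For strictness, note that the functions constructed below for $\gamma>0$ do not vanish identically on $\Re\zeta=1$.

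For $\gamma=0$, take $U=(1-\Re\zeta)_+$. For $\gamma=1$, take $U=\frac2\pi\Re\arccos\zeta$ and note that $\arccos r=2\arctan\rho$.

Now let $0<\gamma<1$. With $\beta$ from (1), put $B=\tan\beta$ and $k=(\pi/2-\beta)/B$. On the open first quadrant $\mathcal Q$, define with principal branches
$$\zeta(q)=\frac2\pi(kq+\arctan q),\qquad F(q)=\frac2\pi\left[\gamma\arccos\frac qB+(1-\gamma)\arccos\frac q{\sin\beta\sqrt{1+q^2}}\right].$$

**Step 1: Boundary values.** The map $\zeta$ sends $\mathcal Q$ into $\mathcal Q$. It maps the positive real axis increasingly onto itself, with $\zeta(B)=1$. It maps the segment $(0,i)$ onto the positive imaginary axis. For $y>1$,
$$\zeta(iy)=1+\frac{2i}\pi\{ky+\operatorname{artanh}(1/y)\}.$$
This point descends from $1+i\infty$ until $y=y_0:=\sqrt{1+1/k}$ and then rises again, tracing a vertical slit twice. By the argument principle, $\zeta$ maps $\mathcal Q$ conformally onto $\mathcal Q$ minus the slit. Since $\zeta'(iy)<0$ for $1<y<y_0$, these values of $y$ give the left side of the slit. The values $y>y_0$ give the right side.

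Set $U=\Re F\circ\zeta^{-1}$. Both arguments of $\arccos$ lie in $\mathcal Q$, so $0\le U\le1$. On the boundary:

- For $q\in(0,i)$, both arguments are imaginary, so $U=1$.
- For $q=iy$ with $y>1$, the first is imaginary and the second exceeds one, so $U=\gamma$.
- For $q\ge B$, both are at least one, so $U=0$.

Extend $U$ by continuity and by reflection in the real axis. It is harmonic across $(0,1)$ because $F$ is real on $(0,B)$.

**Step 2: Derivatives.** By (1), $k=\gamma\cos\beta/(1-\gamma)$. Therefore
$$F'(q)=-\frac2\pi\,\frac{\gamma+\frac{1-\gamma}{(1+q^2)\cos\beta}}{\sqrt{B^2-q^2}},\qquad \frac{dF}{d\zeta}=-\frac{1-\gamma}{\cos\beta}\,(B^2-q^2)^{-1/2}. \tag{6}$$
The gradient of $U$ is thus bounded away from $\zeta=1$, so $U$ is uniformly continuous. By (6), $U$ decreases on $[0,1]$. Substituting $q=\tan\theta$ gives $U(r)=2\kappa(\rho,\gamma)$.

Since $\Im(B^2-q^2)^{-1/2}>0$ on $\mathcal Q$, the function $U$ increases along the segment from $1$ to the tip of the slit. Hence $U\le\gamma$ on $\Re\zeta=1$.

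**Step 3: Subharmonicity.** At $\zeta(iy)$, the horizontal derivative of $U$ is $-\frac{1-\gamma}{\cos\beta}(B^2+y^2)^{-1/2}$. It is larger on the right side of the slit than on the left. So the distributional Laplacian is nonnegative on the slit. It has no mass at the tip, because the gradient is bounded there. On $[1,\infty)$, the sub-mean-value inequality holds because $U$ attains its minimum. ∎

### A.2 Proof of Proposition 3.3

Both exposures are majorities of an odd number of fair bits, so both have propensity $\frac12$. The contrast therefore equals $2P(Z_i=Z_i^*)-1$. One bit agrees with the majority of three with probability $\frac34$. In the limit, the central limit theorem gives $P(Z_i=Z_i^*)\to P(\xi\xi^*>0)=\frac12+\frac1\pi\arcsin\rho$. ∎

### A.3 Proof of Theorem 4.3

The model is invariant under exchanging the treatment labels and the exposure labels. It therefore suffices to treat $\psi(t,1)$. The coverage claim follows from Markov's inequality.

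**The case $\gamma=0$.** We have $\mathbf 1\{x\ge u+1\}\le h_u(x)\le\mathbf 1\{x\ge u\}$. For $0\le u\le2\sqrt{\log M}$, Lemmas A.1(a) and A.2 give
$$|\text{bias}|\le M^{o(1)}e^{-\lambda_0u^2/2},\qquad \text{sd}\le M^{-1/2+o(1)}e^{u^2/4}. \tag{7}$$
At $u^2=2r\log M$, both bounds equal $M^{-\kappa(\rho,0)+o(1)}$.

**The case $\gamma>0$.** Write $\kappa=\kappa(\rho,\gamma)$ and $\delta=M^{-\kappa}$. It suffices to prove the bound $\delta M^{5a+o(1)}$ whenever $0<10a<(1-r)\gamma$.

Put $V(\lambda)=\frac12U(r(2\lambda+1))$ on $\Re\lambda\ge-\frac12$. Then $V(0)=\kappa$, $V\le\frac12$ everywhere, and $V\le\gamma/2$ on $\Re\lambda=\lambda_0$.

For $\eta>0$, let $\lambda_\eta=(1-\eta)\lambda_0$. Let $\Gamma$ be the closed sector that opens to the right, with vertex $\lambda_\eta-\eta$ and half-angle $\arcsin\eta$. Fix $\eta<a$ so small that:

- the vertex of $\Gamma$ is positive;
- $V$ varies by at most $a$ on discs of radius $\eta$;
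- $V\le a$ on $\Gamma$.

The last condition can be met by property 4 of Lemma A.3. Indeed, for $0<x<\pi/2$, the region $\{\Re\arccos\zeta\le x\}$ is bounded by a hyperbola and contains the sector with vertex $\cos x$ and half-angle $x$.

**Step 1: The Laplace transform.** The map $\lambda\mapsto\lambda/(1+\lambda)$ sends $\{\Re\lambda>-\frac12\}$ onto the unit disc. By (OT) with $p=2V\log M$, there is a holomorphic $H_0$ on this half-plane with $H_0(0)=1$ and
$$\int|H_0(\lambda)|^2\,|1+\lambda|^{-4}M^{-2V(\lambda)}\le C\delta^2.$$
Define $H(\lambda)=\{H_0(\lambda)+\overline{H_0(\bar\lambda)}\}/\{2(1+\lambda)^5\}$. The mean-value inequality for $H_0/(1+\lambda)^2$ on discs of radius $\eta$ gives
$$H(0)=1,\qquad |H(\lambda)|\le C\delta M^{V(\lambda)+a}|1+\lambda|^{-3}\quad\text{for }\Re\lambda\ge-\tfrac12+\eta. \tag{8}$$
For $\gamma=1$, formula (3) is holomorphic because $\cosh$ is even, and it satisfies (8) directly.

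**Step 2: The weights.** Let $f(v)=\frac1{2\pi i}\int_{\Re\lambda=0}H(\lambda)e^{\lambda v}\,d\lambda$. This function is real and continuously differentiable. Moving the line to $+\infty$ shows that $f(v)=0$ for $v\le0$.

Put $f^\sharp=|f|+|f'|$. Moving the line to $\Re\lambda=-\frac12+\eta$ and to $\Re\lambda=\lambda_0$ gives
$$f^\sharp(v)\le C\delta M^{1/2+a}e^{-(1/2-\eta)v},\qquad f^\sharp(v)\le C\delta M^{\gamma/2+a}e^{\lambda_0v}. \tag{9}$$
Take the geometric mean of these bounds with weights $1-r$ and $r$. Since $\kappa\ge(1-r)/2$,
$$f^\sharp(v)\le CM^{r\gamma/2+a}e^{\eta v}. \tag{10}$$
By Fourier inversion, $\int f=H(0)=1$.

Multiply $f$ by a cutoff that falls linearly from one to zero on $[4\log M,4\log M+1]$, and call the result $f_1$. By (9), $\int|f-f_1|\le C\delta$. Set $v_0=(C_0/\rho\eta)^2$ and
$$h(u)=\mathbf 1\{u>0\}\,u\,f_1(u^2/2-v_0)/\varphi(u).$$
For large $M$, $h$ is Lipschitz and supported in $[\sqrt{2v_0},3\sqrt{\log M}]$, where Lemma A.1(b) applies. Also,
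$$|h(u)|+|h'(u)|\le M^{o(1)}e^{u^2/2}f^\sharp(u^2/2-v_0).$$

**Step 3: Mean and second moment.** We have $\mathbb Eh(S)=\int h'(u)P(S\ge u)\,du$ and $\mathbb Eh(\xi)=\int f_1=1+o(1)$. By Lemma A.1(b) and (10), the two differ by at most $M^{-(1-r)\gamma/2+5a+o(1)}$. Hence $\mathbb Eh(S)=1+o(1)$.

By Lemma A.1(a) and the first bound in (9),
$$\mathbb Eh(S)^2=\int2h(u)h'(u)P(S\ge u)\,du\le\delta^2M^{1+10a+o(1)}.$$

**Step 4: Reduction of the bias to the Gaussian case.** Write
$$\mathbb E[h(S)\mathbf 1\{S^*\le c\}]=\int h'(u)P(S\ge u,S^*\le c)\,du.$$
By Lemma A.1(b) and the second bound in (9), this is within $\delta M^{a+o(1)}$ of $\mathbb E[h(\xi)\mathbf 1\{\xi^*\le c\}]$. The latter vanishes if $\varsigma=0$. Otherwise, it is within $C\delta$ of $\int_0^\infty fQ$, where
$$Q(v)=\bar\Phi\Big(\frac{\rho_*}\varsigma\big(u(v)-c'\big)\Big),\qquad u(v)=\sqrt{2(v+v_0)},\qquad c'=\frac c{\rho_*}.$$

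**Step 5: Cancellation of the Gaussian bias.** For complex $z$ with $\Re z\ge0$, the identity $\bar\Phi(z)=\varphi(z)\int_0^\infty e^{-zx-x^2/2}dx$ gives $|\bar\Phi(z)|\le|e^{-z^2/2}|$.

Let $v$ be complex with $\Re v\ge\eta|v|$. Then $\Re u(v)\ge\sqrt{2v_0}\ge|c'|$, and
$$2|c'u(v)|\le\eta^2|u(v)|^2+v_0\le2\eta\Re v+2v_0.$$
Hence $\Re\{(u(v)-c')^2\}\ge2(1-\eta)\Re v$. Since $\rho_*^2/\varsigma^2\ge\lambda_0$, we obtain $|Q(v)|\le e^{-\lambda_\eta\Re v}$.

Define $\hat Q(\lambda)=\int_0^\infty Q(v)e^{\lambda v}dv$ for $\Re\lambda<\lambda_\eta$. We continue it analytically by rotating the ray of integration to $\arg v=\pm\arccos\eta$, with the sign of $\Im\lambda$. Outside the interior of $\Gamma$, the integrand then decays in $|v|$ at rate
$$\eta(\lambda_\eta-\Re\lambda)+\sqrt{1-\eta^2}\,|\Im\lambda|\ge\eta^2.$$
So $\hat Q$ is holomorphic there and bounded by $\eta^{-2}$. Fubini's theorem, Cauchy's theorem, and (8) give
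$$\Big|\int_0^\infty fQ\Big|=\frac1{2\pi}\Big|\int_{\Re\lambda=0}H\hat Q\,d\lambda\Big|=\frac1{2\pi}\Big|\int_{\partial\Gamma}H\hat Q\,d\lambda\Big|\le C\delta M^{2a}.$$
Steps 3–5 and Lemma A.2 give root mean squared error at most $\delta M^{5a+o(1)}$. ∎

### A.4 Proof of Theorem 4.4

We first show that no weight function has both small bias and small norm. Duality then yields two priors that no procedure can distinguish.

Fix $\kappa'\in(\kappa(\rho,\gamma),\frac12)$, and put $\delta=M^{-\kappa'}$ and $\Lambda=\delta\sqrt M\log M$. By continuity of $U$, we can choose positive integers $m,l$ such that $\sigma_1=m/l<\lambda_0^{-1/2}$ and
$$\tfrac12U(r_1)<\kappa',\qquad\text{where }\lambda_1=\sigma_1^{-2},\quad r_1=1/(2\lambda_1+1).$$
Fix $c_0>0$ with $\Phi(2c_0)<1-\varepsilon$.

Let $K$ and $R$ be independent sums of $d$ fair signs, and put $S=K/\sqrt d$ and $W=R/\sqrt d$. For $\omega=(\sigma,c)\in\Omega:=[0,\sigma_1]\times(-c_0,c_0)$, define
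$$\mu_\omega(S)=2P(S+\sigma W>c\mid S)-1.$$
Only finitely many of these functions are distinct. Write $\|h\|^2=\mathbb Eh(S)^2$.

**Claim.** *For large $M$, no $h$ with $\|h\|\le\Lambda$ satisfies $|1-\mathbb E[h(S)\mu_\omega(S)]|\le\delta$ for all $\omega\in\Omega$.*

Steps 1–4 prove the claim by contradiction.

**Step 1: Reformulation.** Suppose such an $h$ exists along a subsequence. The family $\{\mu_\omega\}$ is closed under $\mu(x)\mapsto-\mu(-x)$. By averaging, we may take $h$ odd.

Set $h$ to zero outside $[-L,L]$, where $L=2(1+\sigma_1)\sqrt{\log M}$. By Cauchy–Schwarz and Hoeffding's inequality, this changes each constraint by at most $\sqrt2\Lambda e^{-L^2/4}\le\delta$.

Define $G(x)=1-2\mathbb E[h(S)\mathbf 1\{S>x\}]$. This function is even outside a finite set, and
$$|\mathbb E\,G(c+\sigma W)|\le2\delta\quad\text{for all }(\sigma,c)\in\Omega, \tag{11}$$
$$|G(x)-1|\le2\Lambda e^{-x^2/4}\,\mathbf 1\{|x|\le L\}. \tag{12}$$
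Inequality (11) says that $\mathbb E[h(S)\mathbf 1\{S+\sigma W>c\}]$ is within $\delta$ of $\frac12$.

We will use Stirling's formula in the following form. For $k\equiv d\pmod2$ and $|k|\le d/2$,
$$P(R=k)=\frac2{\sqrt d}\,\varphi\Big(\frac k{\sqrt d}\Big)\exp\Big\{O\Big(\frac1d+\frac{k^4}{d^3}\Big)\Big\}. \tag{13}$$

**Step 2: Tie-breaking.** We show that, for almost every $x$,
$$|G(x)|\le\delta\sqrt d\,M^{o(1)}e^{\lambda_1x^2/2}. \tag{14}$$
The variable $J=lK+mR$ is an integer. For integers $j\in(-2m,0]$ and $k\in[0,d]$,
$$\Big\{J+\frac K{4d}>j+\frac k{4d}\Big\}=\{J>j\}\cup\{J=j,\ K>k\}.$$
For large $d$, this event has the form $\{S+\sigma W>c\}$ with $\sigma=m/(l+\frac1{4d})$ and $(\sigma,c)\in\Omega$. Subtract the constraints for $k<k'$ and sum over $j$ to obtain
$$\big|\mathbb E[h(S)\,p(K)\,\mathbf 1\{k<K\le k'\}]\big|\le4m\delta,\qquad p(k):=P(-2m<lk+mR\le0).$$
The event defining $p(k)$ selects the single value of $R$ in $(-k/\sigma_1-2,-k/\sigma_1]$. Hence $p$ is nonincreasing for $k\ge0$. By (13) and $d/\log M\to\infty$,
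$$p(k)=d^{-1/2}M^{o(1)}e^{-\lambda_1k^2/(2d)}\quad\text{for }0\le k\le L\sqrt d.$$
Summation by parts against the nondecreasing function $1/p$ gives
$$|\mathbb E[h(S)\mathbf 1\{0<K\le k'\}]|\le4m\delta/p(k').$$
Since $|G(0)|\le2\delta$ by (11), this proves (14) for $|x|\le L$. For $|x|>L$, we have $G(x)=1\le\delta e^{\lambda_1L^2/2}$.

**Step 3: Passing to Gaussian noise.** Add to $W$ an independent uniform variable on $[-d^{-1/2},d^{-1/2}]$, and call the sum $\tilde W$. By averaging over thresholds, (11) holds for $\tilde W$ when $|c|\le c_0/2$.

By (13), the density of $\tilde W$ on $[-L,L]$ is $\varphi\,e^{O(\epsilon_M)}$, where $\epsilon_M=\sqrt{(\log M)/d}+(\log M)^2/d$. We have $\epsilon_M=o(\log M)$ and $\epsilon_M\le2d^{-1/2}(\log M)^2$. So this density differs from $\varphi$ by at most $d^{-1/2}M^{o(1)}\varphi$.

For $0<\sigma\le\sigma_1$ and almost every $|w|\le L$, (14) gives $|G(c+\sigma w)|\varphi(w)\le\delta\sqrt d\,M^{o(1)}$. The two powers of $d$ cancel. The region $|w|>L$ contributes at most $(1+2\Lambda)M^{-2+o(1)}\le\delta$ under either law. Thus, for standard normal $\xi$,
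$$|\mathbb E\,G(c+\sigma\xi)|\le\delta M^{o(1)}\quad\text{for }0<\sigma\le\sigma_1,\ |c|\le c_0/2. \tag{15}$$

Next, write $\xi=b\xi_1+\sqrt{1-b^2}\,\xi_2$, where $b=1/\log M$ and $\xi_1,\xi_2$ are independent standard normals. Since $\mathbb E[1-\xi_1^2\mid\xi]=b^2(1-\xi^2)$,
$$\mathbb E[(1-\xi^2)G(\sigma\xi)]=b^{-2}\,\mathbb E[(1-\xi_1^2)G(\sigma\xi)].$$
Condition on $\xi_1$ and apply (15) with $c=\sigma b\xi_1$. The event $|c|>c_0/2$ has probability at most $2e^{-(\log M)^2/C}$, so it is negligible by (12). Hence
$$|\mathbb E[(1-\xi^2)G(\sigma\xi)]|\le\delta M^{o(1)}\quad\text{for }0<\sigma\le\sigma_1. \tag{16}$$

**Step 4: The maximum principle.** Consider the entire function
$$\Psi(\lambda)=\frac1{\sqrt{2\pi}}\int\{G(x)-1\}(1-\lambda x^2)e^{-\lambda x^2/2}\,dx.$$
For $\Re\lambda>0$, the kernel integrates to zero, so we may replace $G-1$ by $G$. In particular, $\Psi(\sigma^{-2})=\sigma\,\mathbb E[(1-\xi^2)G(\sigma\xi)]$. Inequalities (12), (14), and (16) give, in this order,
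$$\Big|\frac{\Psi(\lambda)}{1+\lambda}\Big|\le\delta M^{o(1)}\times\begin{cases}\sqrt M,&\Re\lambda\ge-\frac12,\\ \sqrt d,&\Re\lambda=\lambda_1,\\ 1,&\lambda\in[\lambda_1,\infty).\end{cases} \tag{17}$$
In the middle case, we use (14) on $[-L,L]$. Outside this interval, we use $G=1$ and $e^{-\lambda_1L^2/2}\le M^{-2}$.

Let $V_1(\lambda)=\frac12U(r_1(2\lambda+1))$, and consider
$$\log|\Psi(\lambda)/(1+\lambda)|-V_1(\lambda)\log M.$$
This function is bounded above. By Lemma A.3, it is subharmonic on $\{\Re\lambda>-\frac12\}$ outside the set $[\lambda_1,\infty)\cup\{\Re\lambda=\lambda_1,V_1=\gamma/2\}$.

By (17), it is at most $\log\delta+o(\log M)$ on that set and on the line $\Re\lambda=-\frac12$. Here we use $\min\{d,M\}=M^{\gamma+o(1)}$. The Phragmén–Lindelöf principle extends this bound to the whole half-plane. Since $V_1\le\frac12U(r_1)<\kappa'$ on $[0,\lambda_1]$, we conclude that $\max_{[0,\lambda_1]}|\Psi|\to0$.

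On the other hand, $\partial_y(ye^{-y^2x^2/2})=(1-y^2x^2)e^{-y^2x^2/2}$. Together with (15), this gives
$$\int_0^{1/\sigma_1}\Psi(y^2)\,dy=\mathbb E\,G(\sigma_1\xi)-1\to-1.$$
This contradiction proves the claim.

**Step 5: Duality.** Keep one $\omega$ for each distinct $\mu_\omega$. By the finite-dimensional minimax theorem and the claim,
$$\max_{\sum|\nu_\omega|\le1}\Big\{\sum_\omega\nu_\omega-\Lambda\Big\|\sum_\omega\nu_\omega\mu_\omega\Big\|\Big\}=\min_{\|h\|\le\Lambda}\max_\omega\big|1-\mathbb E[h\mu_\omega]\big|>\delta.$$
Scaling down a maximizer, we obtain real numbers $\nu_\omega$ with
$$\sum_\omega|\nu_\omega|\le1,\qquad\sum_\omega\nu_\omega=\delta,\qquad\|\mu\|\le\frac1{\sqrt M\log M},\quad\text{where }\mu=\sum_\omega\nu_\omega\mu_\omega. \tag{18}$$

**Step 6: Two priors.** Each group independently draws a parameter $\omega=(\sigma,c)$ and a sign $s$.

- Under $P_0$, $\omega=(0,0)$ and $s$ is a fair sign.
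- Under $P_1$, the group draws $\omega$ and $s=\operatorname{sign}\nu_\omega$ with probability $|\nu_\omega|$. With the remaining probability, it draws as under $P_0$.

The group also draws independent fair signs $e_j$ for its $d$ neighbors. Let $t_0$ be an own-treatment level that appears in $\tau$. Each member $i$ of the group receives
$$Z_i^*=\mathbf 1\Big\{\sum_{j\in\mathcal N_i}(1+\sigma e_j)(2T_j-1)>c\sqrt d\Big\},\qquad y_i(t_0,z)=\tfrac12+s\big(z-\tfrac12\big),\qquad y_i(1-t_0,z)=\tfrac12.$$

We check that this is an instance with probability tending to one. Let $\bar e$ be the mean of a group's signs $e_j$. Since $d/\log M\to\infty$, Hoeffding's inequality shows that $\max|\bar e|\to0$ in probability, where the maximum is over groups. Therefore:

- The correlation is $(1+\sigma\bar e)/(1+\sigma^2+2\sigma\bar e)^{1/2}\ge(1+\sigma_1^2)^{-1/2}-o(1)>\rho$.
- Overlap follows from (B) and the choice of $c_0$.
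- The standardized weights are at most $(2\sqrt2+o(1))/\sqrt d$ in absolute value.
- The reach is $d+1$.

Normalized to sum to one, the weights also lie within $\lambda_0^{-1/2}/d$ of $1/d$. This justifies the statement about setting ① after the theorem.

**Step 7: Indistinguishability.** Given all treatments, $\sum_je_j(2T_j-1)$ is distributed as $R$, independently across groups. The outcomes reveal at most one bit per group, namely $y_i(t_0,Z_i^*)$.

Given the treatments, these bits are independent. Their means are $\frac12$ under $P_0$ and $\frac12+\frac12\mu(S_i)$ under $P_1$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence, the total divergence is at most $M\|\mu\|^2$. This tends to zero by (18). By Pinsker's inequality, so does the total variation distance between the two laws of the data.

Let $\bar s$ be the mean of the $M$ group signs. The target is an affine function of $\bar s$ whose slope has absolute value at least $\frac12$. Since $\delta\sqrt M\to\infty$, we have $\bar s=o_p(\delta)$ under $P_0$ and $\bar s=\delta+o_p(\delta)$ under $P_1$. So $\tau$ concentrates at two values that are at least $\delta/2$ apart.

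An interval with uniform coverage $1-\alpha$ must come within $\delta/8$ of both values with $P_0$-probability at least $1-2\alpha-o(1)$. On that event, its length is at least $\delta/4$. Every instance drawn from $P_0$ uses the majority mapping, and $\kappa'$ can be arbitrarily close to $\kappa(\rho,\gamma)$. This proves the claim about intervals.

Finally, an estimator with worst-case root mean squared error $x$ yields the interval $\hat\tau\pm2x$ with coverage at least $\frac34$. Hence $x\ge\delta/16$ for large $M$. ∎

### A.5 Proof of Theorem 4.2

Both upper bounds follow from Theorem 4.3, since $a>0$ is arbitrary. For the lower bound in (a), apply Theorem 4.4 with singleton groups, so that $M=N$ and $\gamma=0$. For (b), apply it to a disjoint union of complete bipartite graphs $K_{d,d}$. Each side is a group, so $M=N/d$. ∎

### A.6 Proof of Corollary 4.5

By symmetry, take $z=1$. Here $M=N^{1-o(1)}$, and all degrees are at most $\Delta$. Put $e=\max_j|\hat\pi_j-\pi_j|$, so that $\Delta e\to0$ in probability.

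For every assignment, replacing $\pi$ by $\hat\pi$ moves $S_i$ by $O(\Delta e)$. It multiplies the probability of each neighborhood assignment, and $P(T_i=t)$, by $1+O(\Delta e)$. Since $h_u$ is Lipschitz, Lemma A.1(a) shows that the $i$th summand of (2) changes by at most
$$e\,N^{o(1)}\,\mathbf 1\{S_i\ge u-1\}/P(S_i\ge u-1).$$
The last ratio has mean one, and the grid has $O(\sqrt{\log N})$ points. By Markov's inequality, the estimates change by $O_p(N^{-\kappa+o(1)})$, uniformly over the grid.

Let $u_*=\lceil\sqrt{2r\log N}\rceil$. For $u\ge u_*$, the half-width of $I_u$ is at least $N^{a-\kappa}$, and it exceeds both bounds in (7) by a factor $N^{a-o(1)}$. By Chebyshev's inequality and a union bound, all these intervals contain $\psi(t,1)$ with probability tending to one.

On that event, the selected index is at most $u_*$. Both $\tilde\psi(t,1)$ and $\psi(t,1)$ then lie in $I_{u_*}$, whose length is $N^{-\kappa+a+o(1)}$. ∎

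## B Practical considerations

**Graded responses.** The proof of Theorem 4.3 uses overlap of the true exposure only through $|c_i|\le C_0$, and the bias is linear in the response. Consider bounded responses in $S_i^*$ that have uniformly bounded variation and are constant on each side of a fixed interval. These are linear combinations of thresholds with bounded total weight, so the theorem also applies to their two plateau values. It does not cover intermediate levels of a graded exposure.

**Limitations.** We determine exponents, and the factors $M^{o(1)}$ may matter in moderate samples. The lower bound is proved for balanced assignment on regular networks. For polynomial degrees, it matches the upper bound on the worst network, and particular networks may be easier. Estimated propensities are covered only in the sparse regime, and all results require conditionally independent, unconfounded treatments.
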